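# Global convergence of Givens coordinate ascent for orthogonal tensor decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalit and Chechik decompose a third-order tensor by maximizing $\sum_i T(u_i,u_i,u_i)$ over orthogonal matrices, one random Givens rotation at a time. Existing guarantees for their method reach only stationary points. We show that it can fail: for some orthogonally decomposable tensors, an open set of starting points leads to less than a fifth of the optimum. We then show that rescaling the tensor to equalize its weights removes every spurious local maximum, in every dimension and under inverse-polynomial noise. After this rescaling and an arbitrarily small random perturbation of the input, the unmodified algorithm converges almost surely to the global optimum from any fixed start. With slightly randomized angles, polynomially many rotations suffice.

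## 1 Introduction

Moment methods for Gaussian mixtures and topic models lead to a tensor

$$T=\sum_{a=1}^d\lambda_a\, v_a\otimes v_a\otimes v_a,\qquad \lambda_a>0,$$

whose orthonormal components $V=[v_1\cdots v_d]$ must be recovered (Anandkumar et al., 2014). The tensor power method extracts them one at a time, using restarts and deflation. Shalit and Chechik (2013) proposed to find them simultaneously by plane rotations, in the tradition of Comon's (1994) algorithm for independent component analysis.

Whether these rotations find the components was left unresolved. Theorem 3 of Shalit and Chechik asserts that the only stable stationary points are the true decompositions, but its proof treats only global maximizers. There is also a difficulty specific to coordinate methods: a saddle can be optimal along every coordinate, and exact line search might land on it.

This paper addresses both issues. Section 3 proves the assertion for equal weights, in a quantitative form that tolerates noise. Section 4 proves that the algorithm avoids saddles for almost every tensor, and gives a polynomial bound for a variant with randomized angles. Section 5 shows that both the assertion and the algorithm fail for unequal weights, and reduces arbitrary weights to equal ones. The proofs are in the appendices.

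## 2 Coordinate ascent on the orthogonal matrix manifold

Throughout, $d\ge3$ and $N=d(d-1)/2$. Tensors are symmetric, and $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. For $U=[u_1\cdots u_d]$ in the orthogonal group $\mathcal O_d$, put

$$f(U)=f_T(U)=\sum_i T(u_i,u_i,u_i),\qquad T^U_{ijk}=T(u_i,u_j,u_k).$$

### 2.1 Givens rotations and derivatives

For a pair $p=(i,j)$ with $i<j$, let $J_p=e_je_i^T-e_ie_j^T$ and $G_p(\theta)=\exp(\theta J_p)$. We take the $J_p$ as an orthonormal basis of the skew-symmetric matrices, so $|\Omega|^2=\frac12\|\Omega\|_F^2$. Up to an additive constant, $g_p(\theta)=f(UG_p(\theta))$ equals

$$\begin{aligned}&(T^U_{iii}+T^U_{jjj})\cos^3\theta+(T^U_{jjj}-T^U_{iii})\sin^3\theta\\&\quad+3(T^U_{iij}-T^U_{ijj})\cos^2\theta\sin\theta+3(T^U_{iij}+T^U_{ijj})\cos\theta\sin^2\theta .\end{aligned}\tag{1}$$

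The gradient $\nabla f(U)\in\mathbb R^N$ has entries $\partial_pf(U)=g_p'(0)=3(T^U_{iij}-T^U_{ijj})$. The Hessian is the symmetric matrix with entries $\frac12(\partial_p\partial_q+\partial_q\partial_p)f$. Its quadratic form is the second derivative of $f(Ue^{t\Omega})$ at $t=0$:

$$\operatorname{Hess}f(U)[\Omega]=6\sum_iT(u_i,U\Omega e_i,U\Omega e_i)+3\sum_iT(u_i,u_i,U\Omega^2e_i).\tag{2}$$

The *gain* of a pair is $\Gamma_p(U)=\max_\theta g_p(\theta)-g_p(0)$, and $\Gamma=\max_p\Gamma_p$. If $|T(u,u,u)|\le2$ on unit vectors, Bernstein's inequality for trigonometric polynomials gives

$$|g_p''|\le36,\qquad\text{and hence}\qquad \Gamma_p\ge(\partial_pf)^2/72.\tag{3}$$

### 2.2 The Givens coordinate maximization algorithm

The following is Algorithm 3 of Shalit and Chechik. Ties may be broken by any measurable rule.

> **Algorithm 1: Givens coordinate maximization**
>
> **Input:** a tensor $T$ and $U_0\in\mathcal O_d$. For $t=0,1,\dots$:
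> 1. Draw a pair $p$ uniformly at random.
> 2. Choose $\theta$ maximizing $f(U_tG_p(\theta))$.
> 3. Set $U_{t+1}=U_tG_p(\theta)$.

## 3 Local maxima of the tensor objective

Write $T_V=\sum_av_a^{\otimes3}$ for the tensor with unit weights. For $V=I$ the objective is

$$\varphi(U)=\sum_{a,i}U_{ai}^3 .$$

**Theorem 1 (No spurious local maxima).**

(1) Every critical point of $\varphi$ with negative semidefinite Hessian is a signed permutation matrix with at most one negative entry. The local maxima of $\varphi$ are exactly the permutation matrices.

(2) There are absolute constants $c_0,c_1,\eta\in(0,1)$ such that the following hold whenever $\varepsilon=\|T-T_V\|_F\le c_0/d^2$.

- (a) If $f(U)\le d-\eta/2$, then $\Gamma(U)\ge c_1d^{-6}$ or $\lambda_{\max}(\operatorname{Hess}f(U))\ge c_1d^{-2}$.
- (b) The global maximizer $U_*$ is unique up to column order, and $\|U_*-V\|_F\le C\varepsilon$ for a suitable order. If $f(U)\ge d-\eta$, then, for a suitable column order,
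$$c\|U-U_*\|_F^2\le f(U_*)-f(U)\le|\nabla f(U)|^2/10 .$$

We call a tensor satisfying the hypothesis of (2) *nearly balanced*.

The closest earlier result concerns $\sum U_{ai}^4$, whose local maxima were classified by Boumal (2024) and Jin (2026). We borrow from Jin the rank-two test direction attached to a largest entry. In the quartic case, a remainder in the Hessian is a sum of nonnegative terms and can be discarded. For the signed cubic it has no sign, and controlling it is the main work. The cubic also has saddles without positive curvature, which is why $\Gamma$ appears in (2a).

## 4 Convergence of Givens coordinate maximization

In the literature on Jacobi methods for tensors, "global convergence" means convergence to a stationary point (Li et al., 2018). For the present objective, Begović Kovač and Perković (2021) prove that accumulation points are stationary under a gradient-based pivot condition. For Comon's objective, Li et al. (2019) exhibit saddles that are optimal along every coordinate.

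### 4.1 Exact line search

**Theorem 2 (Convergence to the optimum).** Fix $U_0\in\mathcal O_d$. For Lebesgue-almost every tensor $T$, Algorithm 1 converges almost surely to a point where $\Gamma=0$ and the Hessian is negative definite. For almost every nearly balanced $T$, this point is a global maximizer.

Some exceptional set is necessary. For $T_I$ and large $d$, the algorithm never leaves $I-\frac2d\mathbf 1\mathbf 1^T$. Indeed, this matrix is critical by symmetry, and (1) tends to $2\cos^3\theta$ there as $d\to\infty$.

Saddle avoidance is known for randomized coordinate *gradient* steps (Chen et al., 2025). Exact line search behaves differently, because each step collapses a circle to a point. As in Friedland et al. (2011), we linearize the steps near a critical point to a Gauss–Seidel iteration. We must also exclude an exact landing on a saddle. For this we use a special feature of $\varphi$: at a signed permutation matrix, every stationary angle, real or complex, leads to another signed permutation matrix.

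### 4.2 A polynomial rate

To obtain a rate, we replace the maximization by a soft maximization until the objective is large.

> **Algorithm 2: Randomized angles**
>
> **Input:** a nearly balanced $T$, $U_0\in\mathcal O_d$, and $\beta>0$.
> 1. While $f(U)<d-\eta$: draw $p$ uniformly, draw $\theta\in[0,2\pi)$ with density proportional to $e^{\beta f(UG_p(\theta))}$, and replace $U$ by $UG_p(\theta)$.
> 2. Continue with Algorithm 1.

Each step reads the same four tensor entries as a step of Algorithm 1. By (3), rejection sampling produces the angle in $O(1+\sqrt\beta)$ expected trials.

**Theorem 3 (Rate of convergence).** There is an absolute constant $C$ with the following property. Let $T$ be nearly balanced, $\beta\ge d^C$, and $\delta,\xi\in(0,\frac12)$. From every $U_0$, after

$$d^C\beta^3\log\frac1\delta+Cd^2\log\frac1{\delta\xi}$$

rotations, Algorithm 2 is within Frobenius distance $\xi$ of a global maximizer with probability at least $1-\delta$.

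Ge et al. (2015) proved a polynomial bound for noisy gradient descent on a different, fourth-order objective. Our proof adapts to coordinate resampling an idea of Zhang et al. (2017), who bound Langevin hitting times with a vector field built from the gradient and the Hessian.

## 5 Orthogonal tensor decomposition with unequal weights

### 5.1 The algorithm can be trapped

Let $V=I$ and suppose that $\lambda_1$ is strictly the smallest weight. By (2), $\operatorname{diag}(-1,1,\dots,1)$ is a nondegenerate local maximum. So Theorem 3 of Shalit and Chechik, read as a statement about local maxima, fails for generic weights. A quarter turn escapes this particular point. The next example traps the algorithm itself.

**Theorem 4 (A stable wrong answer).** For all sufficiently large $d$, give one component the weight $25(d-1)/6$ and the others weight $1$. There is a nondegenerate local maximum $U$ such that:

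1. $f(U)<\frac15\sum_a\lambda_a$;
2. every column of $U$ has inner product at most $(d-1)^{-1/2}$ in absolute value with the heaviest component;
3. Algorithm 1 converges to $U$ almost surely from every point of a neighborhood of $U$.

The trap persists under small perturbations of $T$.

### 5.2 Balancing the weights

Let $F$ be the $d\times d^2$ flattening of a tensor $T$, assumed to have full rank. Define

$$B=(FF^T)^{-1/6},\qquad \operatorname{bal}(T)=T(B\,\cdot,B\,\cdot,B\,\cdot).$$

This whitening-type step takes one matrix root and $O(d^4)$ further operations. That is the order of the precomputation Shalit and Chechik already propose.

**Theorem 5 (Recovery for arbitrary weights).** Let $T=\sum_a\lambda_av_a^{\otimes3}$ with $V\in\mathcal O_d$ and $\lambda_a>0$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. Suppose that $\hat T$ satisfies

$$\varepsilon:=\kappa^2\|\hat T-T\|_F/\lambda_{\min}\le c/d^2 .$$

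Fix any $U_0$. The following hold up to column order.

(1) Let $\Xi$ be a random tensor with a density and $\|\Xi\|_F\le\sigma\le c/d^2$. Algorithm 1, applied to $\operatorname{bal}(\hat T)+\Xi$, converges almost surely to a matrix within Frobenius distance $C(\varepsilon+\sigma)$ of $V$.

(2) Algorithm 2, applied to $\operatorname{bal}(\hat T)$ with $\beta=d^C$, comes within $C\varepsilon+\xi$ of $V$ with probability at least $1-\delta$ after $d^{O(1)}\log(1/\delta\xi)$ rotations. This count does not depend on the weights.

## 6 Conclusion

Unequal weights can trap Givens coordinate ascent, and equalizing them makes it a globally convergent method for orthogonal tensor decomposition.

The polynomial bound has a large, unoptimized exponent and applies only to the variant with randomized angles. We do not claim better running time or noise tolerance than the tensor power method. A polynomial bound for Algorithm 1 itself from a random start remains open.

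## References

- A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.
- E. Begović Kovač, A. Perković (2021). Trace maximization algorithm for the approximate tensor diagonalization. arXiv:2111.01466.
- N. Boumal (2024). Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom* blog.
- Z. Chen, Y. Li, Z. Li (2025). Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535.
- P. Comon (1994). Independent component analysis, a new concept? *Signal Processing* 36.
- S. Friedland, V. Mehrmann, R. Pajarola, S. Suter (2011). On best rank one approximation of tensors. arXiv:1112.5914.
- R. Ge, F. Huang, C. Jin, Y. Yuan (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*.
- D. Jin (2026). Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431.
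- J. Li, K. Usevich, P. Comon (2018). Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization. arXiv:1702.03750.
- J. Li, K. Usevich, P. Comon (2019). On approximate diagonalization of third order symmetric tensors by orthogonal transformations. arXiv:1804.01358.
- U. Shalit, G. Chechik (2013). Efficient coordinate-descent for orthogonal matrices through Givens rotations. arXiv:1312.0624.
- Y. Zhang, P. Liang, M. Charikar (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.

## Appendix A: Proofs of theorems of Section 3

Put $P=U\circ U$, $S=U^TP$ and $A=S-S^T$. Since $P$ is doubly stochastic, $\|S\|\le1$. The entries of $\nabla\varphi$ are $\pm3A_{ij}$, so $\|A\|\le|\nabla\varphi|$. Formula (2) becomes

$$\tfrac13\operatorname{Hess}\varphi(U)[\Omega]=2\sum_{b,j}U_{bj}(U\Omega)_{bj}^2+\operatorname{tr}(S\Omega^2).\tag{4}$$

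**Lemma 1.** Every unit vector $w$ satisfies $2\sum w_b^4\le1+(\sum w_b^3)^2$.

*Proof.* Using $\sum w_b^2=1$, the right side minus the left side equals $\sum_{b\ne k}w_b^2w_k^2\bigl(1-\frac12(w_b-w_k)^2\bigr)$. Each term is nonnegative. ∎

**Lemma 2.** Suppose that $x=U_{ai}\in[0,1)$ is a largest entry of both its row and its column. Then some $\Omega$ with $|\Omega|\le1$ satisfies

$$\operatorname{Hess}\varphi(U)[\Omega]\ge c\min\{(1-x)^2,1/d\}-C\|A\|.$$

*Proof.* Let $e=e_i$, $u=Ue$, $r=U^Te_a$ and $s=\sqrt{1-x^2}$. Take $\Omega=re^T-er^T$, so that $|\Omega|=s$. Define

$$y=U^T(xu-u\circ u)=(xI-S)e,\qquad z=xr-r\circ r=(xI-S^T)r .$$

Then $\langle e,r\rangle=x$ and $\langle y,r\rangle=\langle z,e\rangle=0$. By maximality of $x$,

$$D_u:=\langle y,e\rangle=\sum_bu_b^2(x-u_b)\ge0,\qquad D_r:=\langle z,r\rangle=\sum_jr_j^2(x-r_j)\ge0 .$$

Put $D=D_u+D_r$. Since $U\Omega=e_ae^T-ur^T$, the two terms of (4) are given by

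$$\sum U_{bj}(U\Omega)_{bj}^2=x-2x^3+(u\circ u)^TU(r\circ r)=x-x^3+\langle y,z\rangle,$$

$$\operatorname{tr}(S\Omega^2)=2x^3-2x+D+x\langle e,Ar\rangle .$$

It therefore suffices to bound $h:=D+2\langle y,z\rangle$ from below.

*Step 1: the case $D\ge s^2$.* Let $q=e-r$. Then $|q|^2=2(1-x)$, $\langle q,y-z\rangle=D$, and $Sq=xq-(y-z)-Ar$. From $|Sq|\le|q|$ we obtain

$$|y-z|^2\le2(1-x)s^2+2xD+C\|A\| .$$

Also $\langle e+r,y+z\rangle=D$, so $|y+z|^2\ge D^2/(2+2x)$. Polarization gives

$$h\ge(1-x)(D-s^2)+\frac{D^2}{4(1+x)}-C\|A\|\ge\frac{(1-x)D}4-C\|A\|.\tag{5}$$

*Step 2: the case $D<s^2$.* The projections of $y$ and $z$ on $\operatorname{span}(e,r)$ are $D_u(e-xr)/s^2$ and $D_r(r-xe)/s^2$. They have squared lengths $D_u^2/s^2$ and $D_r^2/s^2$, and inner product $-xD_uD_r/s^2$. Use $2D_uD_r\le D_u^2+D_r^2$, and bound the orthogonal parts by $2\langle y_\perp,z_\perp\rangle\ge-|y_\perp|^2-|z_\perp|^2$. This gives $h\ge\Phi_u+\Phi_r$, where

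$$\Phi_u=D_u-\sum_bu_b^2(x-u_b)^2+\frac{D_u^2}{1+x}$$

and $\Phi_r$ is the same expression in $r$. We claim that

$$\Phi_u\ge(1-x)^2D_u/243.\tag{6}$$

The same proof will apply to $r$. We use two estimates.

First, let $\nu=\max(0,-\min_bu_b)$. Then $0\le x-u_b\le x+\nu$ and $D_u\ge\nu^2(x+\nu)$. Hence

$$\Phi_u\ge D_u\Bigl(1-x-\nu+\frac{\nu^2(x+\nu)}{1+x}\Bigr)=D_u\,\frac{s^2-\nu(1-\nu)(1+x+\nu)}{1+x}.\tag{7}$$

Second, let $m=D_u/s^2\in[0,1)$ and $w=(u_b/s)_{b\ne a}$. Then $s\sum w_b^3=x-m$, and Lemma 1 gives

$$s^{-2}\sum_bu_b^2(x-u_b)^2\le\tfrac12-x^2+xm+\tfrac12m^2 .$$

Therefore

$$\Phi_u/s^2\ge k(m):=x^2-\tfrac12+(1-x)m-(x-\tfrac12)m^2.\tag{8}$$

For $x\ge\frac12$ the function $k$ is concave, and $k(1)=(1-x)^2$. Four cases now prove (6).

- Suppose $x\le\frac23$. On $[0,1]$, the maximum of $\nu(1-\nu)(\frac53+\nu)$ is $\frac{400}{729}$, attained at $\nu=\frac59$. Since $s^2\ge\frac{405}{729}$, (7) gives $\Phi_u\ge D_u/243$.
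- Suppose $x\ge1/\sqrt2$. Then $k(0)\ge0$, so $k(m)\ge m(1-x)^2$.
- Suppose $\frac23<x<1/\sqrt2$ and $m\ge\frac15$. Both $k(\frac15)=x^2-0.24x-0.28$ and $k(1)$ are at least $\frac1{225}$. So $k(m)\ge m/225$.
- Suppose $\frac23<x<1/\sqrt2$ and $m<\frac15$. Then $\nu^2(x+\nu)\le D_u<\frac19$, so $\nu<\frac13$. Thus $\nu(1-\nu)(1+x+\nu)<0.46$, while $s^2>\frac12$. By (7), $\Phi_u\ge D_u/50$.

Steps 1 and 2 show that in every case

$$h\ge(1-x)^2D/243-C\|A\|.\tag{9}$$

*Step 3: a lower bound on $D$.* Let $\sigma=\langle\mathbf 1,u\rangle$. Then $\langle\mathbf 1,Uy\rangle=x\sigma-1$. Since $S\mathbf 1=U^T\mathbf 1$ and $y+Ae=(xI-S^T)e$, we also have $\langle\mathbf 1,y+Ae\rangle=x-\sigma$. Thus

$$s^2=-(x\sigma-1)-x(x-\sigma)\le\sqrt d\,(2|y|+\|A\|).$$

As $|y|^2\le2D$ and $\|A\|\le2$, it follows that $D\ge s^4/(16d)-\|A\|/4$. Together with (9), this proves the lemma for $x\le0.95$.

If $x>0.95$, every other entry of the row and column is at most $s<x-\frac12$. Then $D\ge s^2$, and (5) gives $h\ge(1-x)^2/4-C\|A\|$. ∎

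**Proof of Theorem 1(1).** At a critical point, $A=0$. Delete the rows and columns containing an entry $1$. What remains is an orthogonal block, possibly empty. If the Hessian is negative semidefinite, Lemma 2 forces the largest entry of this block to be negative. Two strictly negative columns cannot be orthogonal, so the block is empty or equal to $(-1)$.

In the second case, rotating the negative column with another column gives $\pm2\sin^3\theta$ in (1). So the point is not a local maximum. Finally, $\varphi\le\sum U_{ai}^2=d$, with equality at permutation matrices. ∎

**Proof of Theorem 1(2).** Rotate so that $V=I$. Formulas (1) and (2), with Cauchy–Schwarz, give

$$|f-\varphi|\le\sqrt d\,\varepsilon,\qquad|\nabla f-\nabla\varphi|\le C\varepsilon,\qquad\|\operatorname{Hess}f-\operatorname{Hess}\varphi\|\le C\varepsilon.\tag{10}$$

We choose $\eta$ first, and then $c_0\le\eta/4$ and $c_1$ sufficiently small.

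*Part (b).* By (4), $\operatorname{Hess}\varphi=-6I$ at each permutation matrix, and

$$\|\operatorname{Hess}\varphi(U)-\operatorname{Hess}\varphi(U')\|\le C\|U-U'\|_F .$$

So there is an absolute $\rho>0$ such that $\operatorname{Hess}f\preceq-5I$ within geodesic distance $3\rho$ of every permutation matrix.

Let $\Pi$ be the entrywise rounding of $U$ to $\{0,1\}$. Then

$$d-\varphi(U)=\sum U_{ai}^2(1-U_{ai})\ge\tfrac12\|U-\Pi\|_F^2 .$$

If $f(U)\ge d-\eta$, this gives $\|U-\Pi\|_F^2\le4\eta$. For small $\eta$, the integer matrix $\Pi^T\Pi-I$ has norm less than $1$ and so vanishes. Thus $\Pi$ is a permutation matrix, and $U$ lies in its geodesic $\rho$-ball.

This applies to every global maximizer, since $f(I)\ge d-\eta$. As $f$ is invariant under column permutations, each of these balls contains a global maximizer $U_*$. A shortest geodesic from $U_*$ to any $U$ in the same ball stays in the $3\rho$-ball. If its length is $\ell$, strong concavity gives

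$$\tfrac52\ell^2\le f(U_*)-f(U)\le|\nabla f(U)|\,\ell-\tfrac52\ell^2 .$$

Uniqueness and the two inequalities in (b) follow. Taking $U=I$ and using (10) gives $\ell\le C\varepsilon$.

*Part (a).* Let $\tau=\eta/(64d)$, and call an entry *large* if it exceeds $1-\tau$. The other entries in its row and column have absolute value less than $\sqrt{2\tau}$. If every column had a large entry, then $\varphi(U)\ge d(1-5\tau)>d-\eta/4$, contrary to the hypothesis and (10). So some column $u$ has no large entry.

Let $x$ be the greatest entry of $U$ that is not large. If $x<\sqrt{2\tau}$, then

$$\sum_bu_b^3\le2\sqrt{2\tau}-\sum_b|u_b|^3\le-\frac1{2\sqrt d}.$$

A quarter turn exchanges $u$ with another column and changes its sign. It gains $-2T(u,u,u)\ge d^{-1/2}-2\varepsilon$, which is enough.

If $x\ge\sqrt{2\tau}$, its row and column contain no large entry, so Lemma 2 applies with $1-x\ge\tau$. By (3) and (10),

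$$\operatorname{Hess}f(U)[\Omega]\ge c\tau^2-Cd\sqrt{\Gamma(U)}-C\varepsilon .$$

When $\Gamma(U)<c_1d^{-6}$, the right side is at least $c_1d^{-2}$, provided $c_0$ and $c_1$ are small enough. ∎

## Appendix B: Proofs of theorems of Section 4

For Theorem 2 we may rotate $T$ and assume $U_0=I$. Let $\mathcal S$ be the space of symmetric tensors. Let $\mathcal C\subset\mathcal S$ be the subspace defined by $T_{iij}=T_{ijj}$ for all $i<j$. It has codimension $N$, and $U$ is critical exactly when $T^U\in\mathcal C$. A *word* is a finite sequence of pairs.

**Lemma 3.** For almost every $T$, the following hold at every critical point, where $H$ is the Hessian.

1. $H$ is invertible.
2. $H_{pq}\ne0$ whenever $p$ and $q$ are equal or share an index.
3. If $0$ maximizes $g_p$, it is the only maximizer modulo $2\pi$.

*Proof.* If $\mathcal Z$ is a proper algebraic subset of $\mathcal C$, its orbit under $\mathcal O_d$ is semialgebraic of dimension at most $\dim\mathcal Z+N<\dim\mathcal S$. The orbit is therefore null. So it suffices to show that each property holds at $U=I$ for all tensors outside a proper algebraic subset of $\mathcal C$.

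The matrix $H$ is linear in $T$ and equals $-6I$ at $T_I$. This handles property 1 and the case $p=q$. If $p=\{i,j\}$ and $q=\{i,k\}$, then by (2) the entry $H_{pq}$ contains the term $\pm6T_{ijk}$. The coordinate $T_{ijk}$ is unconstrained on $\mathcal C$, which proves property 2.

For property 3, put $\zeta=e^{i\theta}$. On $\mathcal C$, the expression $\zeta^3(g_p(\theta)-g_p(0))/(\zeta-1)^2$ is a polynomial in $\zeta$ of degree at most four, with coefficients linear in $T$. A second maximizer would be a multiple root. At $T_I$ it has four simple roots, given by $\cos^2\theta+\cos\theta+1=0$. So its leading coefficient and discriminant are nonzero polynomials on $\mathcal C$. ∎

**Lemma 4.** For almost every $T$, no finite run of Algorithm 1 from $I$ ends at a critical point.

*Proof.* There are countably many words, so fix one, $p_1,\dots,p_L$. Work over $\mathbb C$, with rotations parametrized by $\zeta=e^{i\theta}\in\mathbb C^*$. The variety

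$$Z=\{(T,U)\in\mathcal S_{\mathbb C}\times SO_d(\mathbb C):T^U\in\mathcal C_{\mathbb C}\}\cong\mathcal C_{\mathbb C}\times SO_d(\mathbb C)$$

is smooth and irreducible, of dimension $\dim\mathcal S$. Let $R\subset Z$ consist of the $(T,U)$ for which there are complex rotations with

$$U_0=I,\qquad U_t=U_{t-1}G_{p_t}(\theta_t),\qquad\partial_{p_t}f_T(U_t)=0\quad(1\le t\le L),\qquad U_L=U.$$

By Chevalley's theorem, the image of a variety under a regular map is constructible, so $R$ is constructible. If $\dim R<\dim Z$, its projection to $\mathcal S_{\mathbb C}$ lies in a proper algebraic subset. The real points of that subset form a null set, and we are done.

Otherwise $R$ contains a nonempty Zariski-open subset of $Z$, and so is dense in the ordinary topology. Let

$$W=(\tfrac23\mathbf 1\mathbf 1^T-I_3)\oplus I_{d-3}.$$

It has determinant $1$, and $W^T(W\circ W)$ is symmetric. Hence $(T_I,W)\in Z$. Choose $(T^{(n)},U_L^{(n)})\in R$ tending to $(T_I,W)$.

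We show by induction on $t$ that, along a subsequence, $U_t^{(n)}$ tends to a signed permutation matrix. Suppose this holds for $t-1$. For $T_I$ at a signed permutation matrix, (1) is $\pm2\cos^3\theta$ or $\pm2\sin^3\theta$. In each case $\zeta^3g'$ is a polynomial of degree exactly six with all its roots in $\{\pm1,\pm i\}$. The polynomials satisfied by $\zeta_t^{(n)}$ have degree at most six and converge to this one. Hence a subsequence of $\zeta_t^{(n)}$ tends to a fourth root of unity, which completes the induction.

It follows that $W$ is a signed permutation matrix, which is false. ∎

**Lemma 5.** Let $H$ be an invertible symmetric $N\times N$ matrix with negative diagonal and a positive eigenvalue. Suppose that the graph of its nonzero entries is connected. Put $\Delta=-\operatorname{diag}(H)$ and

$$L_px=x+\frac{(Hx)_p}{\Delta_{pp}}\,e_p ,$$

and let $L_w$ denote the composition along a word $w$. There are finitely many words and $b>0$ such that, for every $x$, one of these words satisfies $(L_wx)^TH(L_wx)\ge b|x|^2$.

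*Proof.* Let $Q(x)=x^THx$. By compactness of the unit sphere, it suffices to find for each $x\ne0$ a word with $Q(L_wx)>0$. Suppose there is none.

A step $L_p$ of length $|\theta|$ increases $Q$ by $\Delta_{pp}\theta^2$. So all steps in the orbit of $x$ have bounded length, and $|L_wx|$ grows at most linearly in the length of $w$.

Choose $v\ne0$ and $\mu>0$ with $Hv=\mu\Delta v$, and let $\ell(x)=v^T\Delta x$. Then $\frac1N\sum_p\ell\circ L_p=(1+\mu/N)\ell$. Averaging over long words would give exponential growth from any point where $\ell\ne0$. Therefore $\ell$ vanishes on the span $E$ of the orbit.

The space $E$ is invariant under every $L_p$. Since $Hx\ne0$, it contains some $e_p$. It then contains $e_q$ whenever $H_{qp}\ne0$. Connectivity gives $E=\mathbb R^N$, contradicting $\ell\ne0$. ∎

**Proof of Theorem 2.** Take $T$ satisfying Lemmas 3 and 4. Its critical points are nondegenerate, so there are finitely many. The conditional expected gain at time $t$ is at least $\Gamma(U_t)/N$, and $f$ is bounded. Hence $\sum_t\Gamma(U_t)<\infty$ almost surely, and $U_t$ approaches the finite set $\{\Gamma=0\}$.

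At a point $U_*$ of this set, $0$ is the unique maximizer of each $g_p$ and is nondegenerate. By the implicit function theorem, the step maps $\Psi_p$ are smooth near $U_*$ and fix it. The step lengths thus tend to zero, and $U_t$ converges to one such point.

Suppose that the Hessian $H$ at $U_*$ has a positive eigenvalue. Lemma 5 applies to $H$, by Lemma 3. In exponential coordinates at $U_*$, differentiating the stationarity equation gives $D\Psi_p=L_p$. So for each fixed word,

$$f(\Psi_w(x))-f(U_*)=\tfrac12Q(L_wx)+O(|x|^3).$$

By Lemma 5 and monotonicity of $f$, there is a length $L$ with the following property. From every point of a punctured neighborhood of $U_*$, the value $f(U_*)$ is exceeded within $L$ steps with probability at least $N^{-L}$.

A run converging to $U_*$ eventually stays in that punctured neighborhood, by Lemma 4. It also never exceeds $f(U_*)$. Such runs have probability zero, so the limit almost surely has a negative definite Hessian.

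If $T$ is nearly balanced, Theorem 1(2a) gives $f>d-\eta/2$ at the limit. Part (2b) then shows that the limit is a global maximizer. ∎

**Proof of Theorem 3.** Put $\gamma=c_1d^{-6}$ and $\mathcal B=\{f<d-\eta/2\}$. Below, $K_1,K_2,\dots$ are of size $d^{O(1)}$ and do not depend on $\beta$. All coordinate derivatives of $f$ up to order three have this size.

Consider the first phase run without stopping. Let $\pi$ be the probability measure proportional to $e^{\beta f}$ times Haar measure. Let $\mathbb E_p$ be conditional expectation under $\pi$ along the circles $\{UG_p(\theta)\}$. Each $\mathbb E_p$ is an orthogonal projection in $L^2(\pi)$, and the transition operator is $\mathcal P=\frac1N\sum_p\mathbb E_p$.

*Step 1: test functions.* Write $H=\operatorname{Hess}f(U)$, with $\|H\|\le K_1$. Define

$$M=\frac{e^{kH}}{\operatorname{tr}e^{kH}}+aI,\qquad k=\frac{4\log N}\gamma,\qquad a=\frac\gamma{4NK_1}.$$

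A distribution on $N$ points has entropy at most $\log N$, so $\operatorname{tr}(MH)\ge\lambda_{\max}(H)-\gamma/2$. Duhamel's formula gives $\|\partial_pe^{kH}\|\le k\|\partial_pH\|\operatorname{tr}e^{kH}$, so $\|\partial_pM\|\le d^{O(1)}$.

Let $X=M\nabla f$ and $w_p=e^{-\beta f}\partial_p(e^{\beta f}X_p)$. Integration around a circle gives $\mathbb E_pw_p=0$. Moreover,

$$\sum_pw_p\ge\operatorname{tr}(MH)-K_2|\nabla f|+\beta a|\nabla f|^2\ge\lambda_{\max}(H)-\frac\gamma2-\frac{K_2^2}{4a\beta}.$$

Let $\chi_p$ be the indicator of $\{\Gamma_p\ge\gamma\}$. By (3), each circle has an arc of length $c\sqrt\gamma$ on which $\Gamma_p\le\gamma/2$. Hence $\mathbb E_p\chi_p\le C\gamma^{-1/2}e^{-\beta\gamma/2}$. Put

$$\tilde w_p=w_p+(K_1+\gamma)(\chi_p-\mathbb E_p\chi_p).$$

By Theorem 1(2a), at each point of $\mathcal B$ either $\lambda_{\max}(H)\ge\gamma$ or some $\chi_p$ equals $1$. For $\beta\ge d^C$ we conclude that

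$$\mathbb E_p\tilde w_p=0,\qquad|\tilde w_p|\le K_3\beta,\qquad\sum_p\tilde w_p\ge\gamma/4\ \text{ on }\mathcal B.$$

*Step 2: exit from $\mathcal B$.* Let $h\in L^2(\pi)$ vanish outside $\mathcal B$. Since $\int\tilde w_p(\mathbb E_ph)^2d\pi=0$, Cauchy–Schwarz gives

$$\frac\gamma4\|h\|_2^2\le\sum_p\int\tilde w_p\,(h-\mathbb E_ph)(h+\mathbb E_ph)\,d\pi\le2K_3\beta N\,\|h\|_2\,\langle h,(I-\mathcal P)h\rangle^{1/2}.$$

So the positive semidefinite operator $1_{\mathcal B}\mathcal P1_{\mathcal B}$ has norm at most $1-1/(K_4\beta^2)$. A chain with initial law $\nu$ therefore stays in $\mathcal B$ through time $t$ with probability at most

$$\|d\nu/d\pi\|_\infty\,e^{-t/(K_4\beta^2)}.\tag{11}$$

*Step 3: an arbitrary start.* Let $\rho=\eta/(100\,d\,t\beta)$. Draw $R$ from Haar measure conditioned on $\|R-I\|_F\le\rho$, and start a second chain at $RU_0$. A volume argument in $\mathbb R^{d^2}$ covers $\mathcal O_d$ by $(3\sqrt d/\rho)^{d^2}$ translates of this ball. Since $|f|\le2d$, the second chain has

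$$\|d\nu/d\pi\|_\infty\le e^{4\beta d}(3\sqrt d/\rho)^{d^2}.$$

For $t=K_5\beta^3$ with $K_5$ large enough, (11) is at most $\frac14$.

Give both chains the same pairs, and couple their angles maximally. As long as the angles agree, the states are $U$ and $RU$. Uniformly in $U$ we have $|f(RU)-f(U)|\le6d\rho\le\eta/2$. The two angle distributions thus differ by at most $12\beta d\rho$ in total variation, and the coupling fails within $t$ steps with probability less than $\frac14$.

If the coupling holds and the second chain leaves $\mathcal B$, the first has reached $f\ge d-\eta$. This happens with probability at least $\frac12$ from every start. By the Markov property, the first phase ends within $t\lceil\log_2(2/\delta)\rceil$ steps with probability at least $1-\delta/2$.

*Step 4: the exact phase.* The iterates now stay in $\{f\ge d-\eta\}$. By (3) and Theorem 1(2b), each step multiplies the expectation of $f(U_*)-f(U_t)$ by at most $1-10/(72N)$. Markov's inequality and the lower bound in Theorem 1(2b) finish the proof. ∎

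## Appendix C: Proofs of theorems of Section 5

**Proof of Theorem 4.** Let $n=d-1$ and $\mu=25/6$. Index coordinates by $0,\dots,n$. Take $V=I$, $\lambda_0=\mu n$, and all other weights $1$. Put

$$w=(0,1,\dots,1)/\sqrt n,\qquad\mathcal W=\{e_0,w\}^\perp .$$

With $x=-t/\sqrt n$ and $s=\sqrt{1-x^2}$, consider the following rotation of the plane spanned by $e_0$ and $w$:

$$U_{00}=x,\qquad U_{0j}=-\frac s{\sqrt n},\qquad U_{j0}=\frac s{\sqrt n},\qquad U_{jk}=\delta_{jk}-\frac{1-x}n\qquad(j,k\ge1).$$

In this proof, $S_{ij}=T^U_{ijj}=\sum_a\lambda_aU_{ai}U_{aj}^2$.

*Criticality.* By symmetry, $U$ is critical exactly when $S_{01}=S_{10}$. Uniformly for $t\in[0,1]$,

$$\sqrt n\,S_{01}=1-\mu t+O(1/n),\qquad\sqrt n\,S_{10}=-\mu t^2+O(1/n).$$

The polynomial $1-\mu t+\mu t^2$ has a simple root at $3/5$. So there is a critical point with $t=3/5+o(1)$, which we now fix. At this point,

$$S_{00}=\frac{1-\mu t^3+o(1)}{\sqrt n}=\frac{0.1+o(1)}{\sqrt n},\qquad S_{0j}=O(n^{-1/2}),\qquad S_{jk}=\delta_{jk}+O(n^{-1/2}).$$

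*Optimality along every pair.* For a pair $j,k\ge1$, (1) tends to $2\cos^3\theta$ in $C^2$, and its derivative at $0$ vanishes. So $0$ is its unique maximizer and is nondegenerate.

For a pair $(0,j)$, the limit is $\cos^3\theta+\sin^3\theta$. Its global maximizers are $0$ and $\pi/2$, both nondegenerate. By (1),

$$g(\pi/2)=g(0)-2S_{00},\qquad g'(\pi/2)=O(n^{-1/2}).$$

Near $\pi/2$ we therefore have $g\le g(0)-2S_{00}+O(1/n)<g(0)$. Again $0$ is the unique maximizer and is nondegenerate.

*The Hessian.* With $Z=U\Omega$, formula (2) reads

$$\tfrac13\operatorname{Hess}f(U)[\Omega]=2\sum_{a,i}\lambda_aU_{ai}Z_{ai}^2+\operatorname{tr}(S\Omega^2).\tag{12}$$

This form is invariant under permutations of $1,\dots,n$. Under this action the skew-symmetric matrices split into three distinct isotypic components: a trivial line, $\Lambda^2\mathcal W$, and two copies of $\mathcal W$. They are orthogonal for (12), so we treat them separately. On $\mathcal W$, the matrix $U$ is the identity and $S$ is the scalar $S_{11}-S_{12}=1+o(1)$.

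(i) The trivial line is tangent to our family of rotations. Along this family,

$$f=\mu n\Bigl(x^3-\frac{s^3}{\sqrt n}\Bigr)+\frac{s^3}{\sqrt n}+n-3(1-x)+\frac{3(1-x)^2-(1-x)^3}n.\tag{13}$$

The second derivative in $x$ is $3\mu\sqrt n\,(1-2t)+o(1)$, which is negative.

(ii) On $\Lambda^2\mathcal W$ we have $Z=\Omega$. It is supported on positions where $U$ is negative. So (12) is at most $-(1+o(1))\|\Omega\|_F^2$.

(iii) Let $r=U^Te_0=xe_0-sw$ and $r'=U^Tw=se_0+xw$. The remaining directions are

$$\Omega=\xi r^T-r\xi^T+\zeta r'^T-r'\zeta^T,\qquad Z=\xi r^T-e_0\xi^T+\zeta r'^T-w\zeta^T,$$

with $\xi,\zeta\in\mathcal W$. Row $0$ contributes $-2\mu s\sqrt n\,|\xi|^2$ to the first term of (12). In the other rows, the off-diagonal entries of $U$ are $O(n^{-1/2})$, and $|Z_{jj}|\le2(|\xi_j|+|\zeta_j|)/\sqrt n$. These rows contribute $o(|\xi|^2+|\zeta|^2)$.

For the second term,

$$-\operatorname{tr}(S\Omega^2)=|\xi|^2\,r^TSr+2\langle\xi,\zeta\rangle\,r'^TSr+|\zeta|^2\,r'^TSr'+(1+o(1))(|\xi|^2+|\zeta|^2).$$

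Here $r^TSr=\lambda_0\sum r_i^3=-\mu\sqrt n+o(1)$. The vector $S^Tr'=(U\circ U)^Tw$ has norm at most $1$, and its entry $0$ is $s^2/\sqrt n$. Thus $r'^TSr=O(1)$ and $r'^TSr'=o(1)$. Altogether, (12) equals

$$-(\mu\sqrt n+O(1))|\xi|^2-(1+o(1))|\zeta|^2+O(1)\,|\xi|\,|\zeta|,$$

which is negative definite for large $n$.

*Conclusion.* By (13), $f(U)=n-O(\sqrt n)$, whereas $\sum\lambda_a=31n/6$. This proves assertion 1. Assertion 2 follows from row $0$ of $U$.

The step maps are continuous at $U$ and fix it. Choose a ball around $U$ in whose closure $U$ is the only critical point and the unique maximizer. For small $\delta>0$, the part of this ball where $f>f(U)-\delta$ is invariant under every step. Since $\Gamma(U_t)\to0$ almost surely, assertion 3 follows.

Nondegeneracy of the critical point, and uniqueness and nondegeneracy of the maximizing angles, are open conditions. So the trap persists under small perturbations. ∎

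**Proof of Theorem 5.** Balancing is invariant under positive scaling, so assume $\lambda_{\min}=1$. Put $b=\|\hat T-T\|_F$. We have $FF^T=\sum_a\lambda_a^2v_av_a^T$. Hence $\|F\|=\kappa$, $Bv_a=\lambda_a^{-1/3}v_a$, and $\operatorname{bal}(T)=T_V$.

Next, $\|\hat F\hat F^T-FF^T\|_F\le3\kappa b\le\frac12$. Both matrices therefore have spectrum in $[\frac12,\infty)$, where $t\mapsto t^{-1/6}$ is $1$-Lipschitz. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm, as one sees by expanding in the two eigenbases. So $\|\hat B-B\|_F\le3\kappa b$, and $\|B\|,\|\hat B\|\le2$.

Replacing $B$ by $\hat B$ in one argument of $T$ at a time changes the tensor by at most $4\kappa\|\hat B-B\|_F$ at each replacement. Replacing $T$ by $\hat T$ then changes it by at most $8b$. Thus

$$\|\operatorname{bal}(\hat T)-T_V\|_F\le C\kappa^2b=C\varepsilon .$$

For small $c$, both $\operatorname{bal}(\hat T)$ and $\operatorname{bal}(\hat T)+\Xi$ are nearly balanced. The latter has a density, so it almost surely avoids the null set of Theorem 2. The two assertions now follow from Theorems 1(2b), 2 and 3. ∎
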